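# A direct proof of the existence of optimal controls for semilinear parabolic equations with measure data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Amann and Quittner on optimal controls for semilinear parabolic problems with measure data and subcritical nonlinearities. The admissible controls form a sequentially compact set and the cost is sequentially lower semicontinuous. In addition, either the cost is coercive in the state and some admissible control has a global state, or the nonlinearities satisfy a sign condition. In the second case the interior nonlinearity must be independent of the gradient or depend on it with restricted growth. For controls that are arbitrary bounded measures, this restriction already follows from subcriticality. The proof uses only classical linear theory and Schaefer's fixed point theorem.

## 1. Introduction

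Amann and Quittner [5, Theorems 3.1 and 3.2] established the existence of optimal controls for semilinear parabolic problems whose controls are Radon measures and whose nonlinearities need not be monotone. Their argument rests on the long papers [3] and [4]. From these it takes a linear theory for vector-valued measures in extrapolation spaces, local existence with Lipschitz dependence on the data, a nonlinear comparison theorem, and a compactness theorem. We prove both theorems of [5] at once, without using any result of [3], [4] or [5].

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be bounded, open and smooth. Its boundary $\Gamma$ is the disjoint union of two closed sets $\Gamma_0,\Gamma_1$, one of which may be empty. Put $J:=[0,T]$, $Q:=\Omega\times J$ and $\Sigma_i:=\Gamma_i\times J$. Let $\mathcal Ay:=-\nabla\cdot(\boldsymbol a\nabla y)$, with $\boldsymbol a$ smooth on $\bar\Omega$, symmetric and uniformly positive definite, and let $\partial_\nu$ be the outer conormal derivative. The state equation is

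$$
\left.\begin{aligned}
\partial_ty+\mathcal Ay&=f(x,t,y,\nabla y)+u_Q&&\text{in }Q,\\
y&=0&&\text{on }\Sigma_0,\\
\partial_\nu y&=g(x,t,y)+u_\Sigma&&\text{on }\Sigma_1,\\
y(\cdot,0)&=y^0&&\text{in }\Omega,
\end{aligned}\right\}\tag{1.1}
$$

and the control $u=(u_Q,u_\Sigma)$ is a measure on $Q\cup\Sigma_1$. Let $\mathbb U^G_{\rm ad}$ consist of those admissible controls for which (1.1) has a solution $y(u)$ on all of $J$. The problem is to

$$\text{minimize }\ \mathbb J(y(u),u)\ \text{ over }\ u\in\mathbb U^G_{\rm ad}.\tag{1.2}$$

Theorem 4.1 solves it for subcritical $f,g$, a sequentially compact control set and a sequentially lower semicontinuous cost, under either of two further hypotheses. The first is that $\mathbb U^G_{\rm ad}\ne\emptyset$ and $\mathbb J$ is coercive in $y$. The second is the sign condition

$$f(x,t,\xi,\eta)\,\xi\le0,\qquad g(x,t,\xi)\,\xi\le0,\tag{1.3}$$

with $f$ independent of $\eta$ or with the exponent $\lambda_1$ of (2.1) less than $2$. The option $\lambda_1<2$ is not in [5]. It shows that the hypothesis of gradient independence can be deleted from [5, Theorem 3.1].

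The proof rests on two properties of the heat potential $K\mu$ of a measure $\mu$.

* Cutting off the singularity of the kernel shows that $K$ turns weak-star convergence into norm convergence. This replaces the stability theory and settles the coercive case.
* Testing with an adjoint solution shows that $y=K(\mu-cy)$ with $c\ge0$ implies $|y|\le K|\mu|$. Under (1.3) this replaces the comparison theorem. Schaefer's theorem then gives a global solution in one step, with no local solution to continue.

The ingredients have clear antecedents. Minimizing over pairs of states and controls is the method of Lions [13]. The exponents of Section 2, the majorant $K|\mu|$ and the passage to the limit by compactness come from [4], [5]. Compactness of the solution operator for integrable data goes back at least to [7]; see [8] for linear control problems with space-time measures. Lemma 3.3 is a version of Holmgren's duality method with a smoothed coefficient, as in [6]. Adjoint equations with nonnegative potentials are used for pointwise controls in [9]. Our contribution is to show that these elementary devices suffice for the whole theorem.

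Section 2 fixes the setting, Section 3 treats the linear problem, and Section 4 contains the theorem and its proof.

## 2. Preliminaries

We write $p'$ for the conjugate exponent and $W^s_p:=W^s_p(\Omega)$. The subspace $W^s_{p,\mathcal B}$ is defined by $v=0$ on $\Gamma_0$ if $s>1/p$, and in addition by $\partial_\nu v=0$ on $\Gamma_1$ if $s>1+1/p$. The two borderline values of $s$ are excluded.

Set $D:=\Omega\cup\Gamma_1$ and $X:=D\times J=Q\cup\Sigma_1$. Unless another measure is indicated, integrals over $D$ or $X$ use volume measure in the interior and surface measure on the boundary. Integrable functions on $X$ are thereby identified with measures. A function in $L_1(J,W^1_q)$ is regarded as a function on $X$ by taking its trace on $\Sigma_1$.

### Controls

Fix $r\in[1,\infty)$. For a bounded Radon measure $\mu\in\mathcal M(X)$, let $\bar\mu(I):=|\mu|(D\times I)$ be the time marginal of $|\mu|$. Put

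$$\mathcal M_1:=\mathcal M(X)=C_0(X)',\qquad \mathcal M_r:=L_{r'}(J,C_0(D))'\quad(r>1).$$

For $r>1$, this is the space of those $\mu\in\mathcal M(X)$ for which $\bar\mu$ has a density in $L_r(J)$, and $\|\mu\|_{\mathcal M_r}=\|\bar\mu\|_{L_r}$. Indeed, $C_0(X)$ is dense in the predual, and

$$\int_J\zeta\,d\bar\mu=\sup\Big\{\int_X\varphi\,d\mu:\ \varphi\in C_0(X),\ |\varphi|\le\zeta\Big\},\qquad 0\le\zeta\in C(J).$$

In particular, $\mathcal M_r$ contains $L_r(J,\mathcal M(D))$, and $\mu$ and $|\mu|$ have the same norm. For every $r$ the predual is separable, so bounded sequences have $w^*$-convergent subsequences.

### Nonlinearities and states

Let $f$ and $g$ be Carathéodory functions, continuously differentiable in $(\xi,\eta)$ and $\xi$ respectively. Assume $f(\cdot,\cdot,0,0)\in L_r(J,L_1(\Omega))$, $g(\cdot,\cdot,0)\in L_r(J,L_1(\Gamma_1))$ and

$$
\begin{aligned}
|\partial_\xi f|&\le C(1+|\xi|^{\lambda_0-1}+|\eta|^{\lambda_1-1}),\\
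|\partial_\eta f|&\le C(1+|\xi|^{\lambda_2-1}+|\eta|^{\lambda_3-1}),\\
|\partial_\xi g|&\le C(1+|\xi|^{\lambda_4-1}).
\end{aligned}\tag{2.1}
$$

To handle the five exponents together, let $(\alpha_j,\beta_j)$ be $(0,0),(1,0),(0,1),(1,1),(0,1)$ for $j=0,\dots,4$. The subcriticality assumption of [5] reads

$$1<\lambda_j<\frac{2+r(n+\alpha_j-\beta_j)}{2+r(n+\alpha_j-2)},\qquad 0\le j\le4.\tag{2.2}$$

The initial value satisfies

$$y^0\in\mathcal M(\Omega)\ \text{ if }r=1,\qquad y^0\in W^{2-2/r}_{q_0,\mathcal B}\ \text{ for some }q_0>1\ \text{ if }r>1,\tag{2.3}$$

and we put $\mu^0:=y^0\otimes\delta_0\in\mathcal M(X)$. Fix $q>1$, with $q\le q_0$ if $r>1$, and numbers $s_j$ such that

$$\max\Big\{1,\ \frac nq+\alpha_j-\frac{n+\alpha_j-\beta_j}{\lambda_j}\Big\}\le s_j<2-\frac n{q'}-\frac2{r\lambda_j'}.\tag{2.4}$$

The state space is

$$Y:=\bigcap_{j=0}^4L_{r\lambda_j}(J,W^{s_j}_{q,\mathcal B}).$$

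Condition (2.4) includes the choice made in [5, proof of Proposition 2.1]. There $s_j$ is the second entry of the maximum, which is arranged to be at least $1$, and the upper bound in (2.4) is then equivalent to that in (2.2). The one exception occurs for $n=2$, $r=1$, where $s_0=1$ and $1/q>3/2-1/\lambda_0$. This also satisfies (2.4), because $\lambda_0<2$.

For $y\in Y$, let $N(y)$ be the function on $X$ equal to $f(\cdot,\cdot,y,\nabla y)$ on $Q$ and to $g(\cdot,\cdot,y)$ on $\Sigma_1$.

**Lemma 2.1.** *The map $N:Y\to L_r(J,L_1(D))\subset\mathcal M_r$ is Lipschitz continuous on bounded sets. For $v,w\in Y$, with $\nabla^0v:=v$ and $\nabla^1v:=\nabla v$,*

$$
\begin{aligned}
\big\|\,|\nabla^{\alpha_j}v|^{\lambda_j-1}|\nabla^{\beta_j}w|\,\big\|_{L_r(J,L_1(\Omega))}&\le C\|v\|_Y^{\lambda_j-1}\|w\|_Y,\qquad 0\le j\le3,\\
\big\|\,|v|^{\lambda_4-1}|w|\,\big\|_{L_r(J,L_1(\Gamma_1))}&\le C\|v\|_Y^{\lambda_4-1}\|w\|_Y.
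\end{aligned}\tag{2.5}
$$

*Proof.* Put $d_j:=1/q-s_j/n$. The upper bound in (2.4) gives $d_j>1-2/n\ge0$. Since $s_j\ge1$, Sobolev's theorem shows that an element of $W^{s_j}_q$ belongs to $L_{1/d_j}$, its gradient to $L_{1/(d_j+1/n)}$, and its trace to $L_{(n-1)/(nd_j)}(\Gamma)$. The lower bound in (2.4) gives

$$(\lambda_j-1)\Big(d_j+\frac{\alpha_j}n\Big)+\Big(d_j+\frac{\beta_j}n\Big)\le1,$$

which for $j=4$ says that $(n-1)/(nd_4)\ge\lambda_4$. Hölder's inequality in space and then in time proves (2.5).

By (2.1) and the mean value theorem, $|N(y)-N(\tilde y)|$ is bounded by a constant times a sum of the products in (2.5), with $v\in\{y,\tilde y\}$ and $w=y-\tilde y$, and of the linear terms $|w|$ and, on $Q$, $|\nabla w|$. As $Y\hookrightarrow L_r(J,W^1_q)$ and $N(0)\in L_r(J,L_1(D))$, the first assertion follows. $\square$

### Weak solutions

Let $\mathcal T$ be the set of $\varphi\in C^\infty(\bar Q)$ that vanish on $\Sigma_0$ and for $t$ near $T$. For $\varphi\in\mathcal T$ define a function on $X$ by

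$$L\varphi:=-\partial_t\varphi+\mathcal A\varphi\ \text{ on }Q,\qquad L\varphi:=\partial_\nu\varphi\ \text{ on }\Sigma_1.$$

A **weak solution with datum** $\mu\in\mathcal M(X)$ is a function $y\in L_1(Q)$ such that

$$\int_Qy\,L\varphi=\int_X\varphi\,d\mu\qquad\text{for all }\varphi\in\mathcal T\text{ with }\partial_\nu\varphi=0\text{ on }\Sigma_1.\tag{2.6}$$

As in [5], a **global solution** of (1.1) is a function $y\in Y$ that is a weak solution with datum $N(y)+u+\mu^0$. Solutions on $[0,t]$ are defined by replacing $T$ with $t$.

### Classical facts

Besides the Sobolev and Gagliardo–Nirenberg inequalities, we use the following linear results.

**(L1)** [1], [2]. For $1<p<\infty$, let $A$ be $\mathcal A$ with domain $W^2_{p,\mathcal B}$. Then $-A$ generates a positive analytic semigroup on $L_p$. These semigroups agree on common domains, and those on $L_p$ and $L_{p'}$ are dual to each other. Moreover,
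$$\|e^{-tA}v\|_{W^s_p}\le Ct^{-s/2}\|v\|_{L_p},\qquad 0\le s\le2,\quad 0<t\le T.$$

**(L2)** [2], [11, Chapter 1]. For $0<\kappa<1$ the operator $(1+A)^{-\kappa}$ is positive on $L_p$, and $W^{\tilde s}_{p,\mathcal B}\hookrightarrow\operatorname{dom}(1+A)^\kappa\hookrightarrow W^s_p$ if $0\le s<2\kappa<\tilde s\le2$. Also, $\|(1+A)^\theta e^{-tA}\|_{L_p\to L_p}\le Ct^{-\max\{\theta,0\}}$ for $|\theta|<1$ and $0<t\le T$. This is needed only for the initial value when $r>1$.

**(L3)** [12, Chapter IV, §5]. Call $c:X\to[0,\infty)$ a *smooth potential* if its two restrictions belong to $C_c^\infty(\Omega\times(0,T))$ and $C_c^\infty(\Gamma_1\times(0,T))$. For such $c$, and for $\psi\in C_c^\infty(\Omega\times(0,T))$ extended by zero to $X$, there is $\varphi\in\mathcal T$ with $L\varphi+c\varphi=\psi$ on $X$. Any $\varphi\in\mathcal T$ with $L\varphi+c\varphi\ge0$ on $X$ is nonnegative.

The first part of (L3) is the solvability of a backward Dirichlet–Robin problem with smooth data vanishing near $t=T$. The usual localization applies, since $\Gamma_0$ and $\Gamma_1$ are a positive distance apart. The second part is the maximum principle, obtained by multiplying by the negative part of $\varphi$ and integrating.

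## 3. The linear problem

Put $\theta_j:=(s_j+n/q')/2$. By (2.4),

$$q'>n,\qquad \theta_j<1-\frac1{r\lambda_j'}=1-\frac1r+\frac1{r\lambda_j}.\tag{3.1}$$

Hence $W^2_{q'}\hookrightarrow C^1(\bar\Omega)$, and we can define the heat kernel $G(t,x)\in L_q$, for $t>0$ and $x\in\bar\Omega$, by

$$\int_\Omega G(t,x)\,v=(e^{-tA}v)(x),\qquad v\in L_{q'}.$$

It is continuous in $x$ and vanishes for $x\in\Gamma_0$. From (L1) and the inequality $\|v\|_\infty\le C\|v\|_{W^2_{q'}}^{n/(2q')}\|v\|_{L_{q'}}^{1-n/(2q')}$ we get $\|G(t,x)\|_{L_q}\le Ct^{-n/(2q')}$.

By duality, $G(t,x)=e^{-(t-\tau)A}G(\tau,x)$ for $0<\tau<t$. Thus $G\in C((0,T]\times\bar\Omega,W^2_{q,\mathcal B})$ and $\partial_tG=-AG$. Taking $\tau=t/2$ gives

$$\|G(t,x)\|_{W^{s_j}_q}\le Ct^{-\theta_j}.\tag{3.2}$$

Since $\theta_j<1$, the Bochner integral

$$K\mu(t):=\int_{D\times[0,t)}G(t-\tau,x)\,d\mu(x,\tau)$$

defines an element $K\mu\in L_1(J,W^1_q)$ for each $\mu\in\mathcal M(X)$.

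**Lemma 3.1.** *For $\mu\in\mathcal M(X)$,*

$$\int_XK\mu\;L\varphi=\int_X\varphi\,d\mu\qquad\text{for all }\varphi\in\mathcal T,\tag{3.3}$$

*and $K\mu$ is the only weak solution with datum $\mu$.*

*Proof.* Let $0\le\tau<t\le T$. Green's formula gives

$$-\frac d{dt}\int_\Omega G(t-\tau,x)\,\varphi(t)=\int_DG(t-\tau,x)\,L\varphi(t),$$

and therefore

$$\big(e^{-\varepsilon A}\varphi(\tau+\varepsilon)\big)(x)=\int_{\tau+\varepsilon}^T\int_DG(t-\tau,x)\,L\varphi(t)\,dt.$$

As $\varepsilon\to0$, the left side tends to $\varphi(\cdot,\tau)$ in $L_{q'}$. The right side is continuous in $x$ and converges uniformly, by (3.2). Hence, for every $(x,\tau)\in X$,

$$\varphi(x,\tau)=\int_\tau^T\int_DG(t-\tau,x)\,L\varphi(t)\,dt.$$

Integration against $\mu$ and Fubini's theorem give (3.3), which contains (2.6).

By (L3) with $c=0$, every $\psi\in C_c^\infty(\Omega\times(0,T))$ equals $L\varphi$ for some $\varphi$ allowed in (2.6). So (2.6) determines $y$. $\square$

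For a Borel function $\chi:\mathbb R\to[0,1]$, define $K_\chi$ by inserting the factor $\chi(t-\tau)$ in the integral for $K$. Suppose $\chi=0$ on $(\delta,T]$, where $0<\delta\le T$. By (3.2), $\|K_\chi\mu(\cdot)\|_{W^{s_j}_q}$ is at most a constant times the convolution of $\bar\mu$ with $t^{-\theta_j}1_{(0,\delta]}$. Let $1/\rho_j:=1-1/(r\lambda_j')$. Young's inequality and (3.1) yield

$$\|K_\chi\mu\|_Y\le\omega(\delta)\|\mu\|_{\mathcal M_r},\qquad \omega(\delta):=C\sum_j\|t^{-\theta_j}\|_{L_{\rho_j}(0,\delta)}\to0\quad(\delta\to0).\tag{3.4}$$

**Lemma 3.2.** *The operator $K:\mathcal M_r\to Y$ is compact, and $w^*$-convergence $\mu_k\to\mu$ implies $K\mu_k\to K\mu$ in $Y$. Moreover, $K\mu^0\in Y$, and there is a measure $\hat\mu^0\ge|\mu^0|$ in $\mathcal M(X)$ with $K\hat\mu^0\in Y$.*

*Proof.* Boundedness is (3.4) with $\delta=T$. Let $\mu_k\to0$ in the $w^*$-topology, so that $(\mu_k)$ is bounded. Take a continuous $\chi$ equal to $1$ on $(-\infty,\delta/2]$ and to $0$ on $[\delta,\infty)$.

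For fixed $t$, the integrand $(1-\chi(t-\tau))G(t-\tau,x)$, extended by zero for $\tau\ge t$, belongs to $C_0(X,W^2_{q,\mathcal B})$, with a bound independent of $t$. It is a uniform limit of finite sums $\sum_i\varphi_i(x,\tau)v_i$ with $\varphi_i\in C_0(X)$ and $v_i\in W^2_{q,\mathcal B}$. Hence $K_{1-\chi}\mu_k(t)\to0$ in $W^2_q$ for each $t$, and these functions are uniformly bounded. Dominated convergence and (3.4) give

$$\limsup_k\|K\mu_k\|_Y\le\omega(\delta)\sup_k\|\mu_k\|_{\mathcal M_r}.$$

Letting $\delta\to0$ proves the convergence. Compactness follows because bounded sequences have $w^*$-convergent subsequences.

If $r=1$, then $\mu^0\in\mathcal M_r$ and we take $\hat\mu^0:=|\mu^0|$. If $r>1$, use (3.1) to choose $\kappa\in(0,1-1/r)$ with $\theta_j-\kappa<1/(r\lambda_j)$ for all $j$. By (L2), $y^0=(1+A)^{-\kappa}h$ with $h\in L_{q_0}\subset L_q$, and $\hat y:=(1+A)^{-\kappa}|h|\ge|y^0|$. For $v\in\{y^0,\hat y\}$ we have $K(v\otimes\delta_0)(t)=e^{-tA}v$. Since $s_j<2\theta_j$, (L2) gives

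$$\|e^{-tA}v\|_{W^{s_j}_q}\le C\|(1+A)^{\theta_j}e^{-tA}v\|_{L_q}\le Ct^{-\max\{\theta_j-\kappa,0\}}\in L_{r\lambda_j}(J).$$

So we may take $\hat\mu^0:=\hat y\otimes\delta_0$. $\square$

**Lemma 3.3.** *Let $\mu,\hat\mu\in\mathcal M(X)$ with $|\mu|\le\hat\mu$, and let $c:X\to[0,\infty)$ be measurable. If $y\in L_1(J,W^1_q)$ satisfies $cy\in L_1(X)$ and $y=K(\mu-cy)$, then $|y|\le K\hat\mu$ a.e. on $X$.*

*Proof.* The function $c$ is integrable with respect to the finite measure with density $|y|$. Hence there are smooth potentials $c_k$ with $\|(c_k-c)y\|_{L_1(X)}\to0$.

Fix $0\le\psi\in C_c^\infty(\Omega\times(0,T))$. By (L3) there are $\varphi_k,\varphi\in\mathcal T$ with

$$L\varphi_k+c_k\varphi_k=\psi=L\varphi.$$

The maximum principle gives $\varphi_k\ge0$. It then gives $\varphi_k\le\varphi$, because $L(\varphi-\varphi_k)=c_k\varphi_k\ge0$. Testing with $\varphi_k$ in (3.3), we obtain

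$$\int_Qy\psi=\int_X\varphi_k\,d\mu+\int_X(c_k-c)\,y\,\varphi_k.$$

The last integral tends to zero. Consequently,

$$\Big|\int_Qy\psi\Big|\le\int_X\varphi\,d\hat\mu=\int_Q\psi\,K\hat\mu.$$

Thus $|y|\le K\hat\mu$ a.e. on $Q$. The inequality passes to $\Sigma_1$, since the trace operator preserves order. $\square$

## 4. The existence theorem

We keep the assumptions of Section 2, in particular (2.1)–(2.4). Let $\mathbb U_{\rm ad}\subset\mathcal M_r$ be nonempty. Give it the norm topology, the $w^*$-topology, or any other topology whose convergent sequences are $w^*$-convergent to the same limit. Assume that

$$\mathbb U_{\rm ad}\text{ is sequentially compact},\qquad \mathbb J:Y\times\mathbb U_{\rm ad}\to\mathbb R\text{ is sequentially lower semicontinuous}.\tag{4.1}$$

We consider two alternative hypotheses.

**(C)** $\mathbb U^G_{\rm ad}\ne\emptyset$, and $\mathbb J(y,u)\to+\infty$ as $\|y\|_Y\to\infty$, uniformly for $u\in\mathbb U_{\rm ad}$.

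**(S)** The sign condition (1.3) holds, and either $f$ is independent of $\eta$ or $\lambda_1<2$.

**Theorem 4.1.** *Let $r\ge1$, and assume the hypotheses of Section 2 and (4.1). Then (1.1) has at most one solution on each interval $[0,t]$. If (C) or (S) holds, problem (1.2) has a solution. Under (S), moreover, $\mathbb U^G_{\rm ad}=\mathbb U_{\rm ad}$.*

*Proof.* By Lemma 3.1, the global solutions of (1.1) are the fixed points in $Y$ of

$$\Phi_u(y):=KN(y)+Ku+K\mu^0.$$

By Lemmas 2.1 and 3.2, $\Phi_u:Y\to Y$ is continuous and maps bounded sets to relatively compact sets.

*Step 1: Uniqueness.* Since $T$ is arbitrary, it suffices to consider two fixed points $y,\tilde y$. Suppose that they agree a.e. on $(0,t_0)$, which is a void condition if $t_0=0$. Let $I:=(t_0,t_0+\delta)\cap J$. On $I$ we have

$$y-\tilde y=K_\chi\big(N(1_Iy)-N(1_I\tilde y)\big),\qquad\chi:=1_{[0,\delta]}.$$

By (3.4) and Lemma 2.1,

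$$\|1_I(y-\tilde y)\|_Y\le C\omega(\delta)\|1_I(y-\tilde y)\|_Y,$$

with $C$ independent of $t_0$ and $\delta$. If $C\omega(\delta)<1$, then $y=\tilde y$ on $I$. Finitely many such steps cover $J$.

*Step 2: Existence and bounds under (S).* Let $\|u\|_{\mathcal M_r}\le R$, and suppose that $y=\sigma\Phi_u(y)$ with $0\le\sigma\le1$. By (1.3) and continuity, $f$ and $g$ vanish at $\xi=0$. Define $c:=-\sigma N(y)/y$ where $y\ne0$, and $c:=0$ elsewhere. Then $c\ge0$ and

$$y=K\big(\sigma(u+\mu^0)-cy\big).$$

Lemmas 3.3 and 3.2 give

$$|y|\le z:=K(|u|+\hat\mu^0)\ \text{ on }X,\qquad\|z\|_Y\le C(1+R).$$

Integrating (2.1) from $\xi=0$, we find

$$|N(y)|\le C\big(z+z^{\lambda_0}+|\nabla y|^{\lambda_1-1}z\big)\ \text{ on }Q,\qquad |N(y)|\le C\big(z+z^{\lambda_4}\big)\ \text{ on }\Sigma_1.$$

The gradient term can be omitted if $f$ is independent of $\eta$. Set $\ell:=0$ in that case, and $\ell:=\lambda_1-1$ otherwise. Then (2.5) and the boundedness of $K$ yield

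$$\|y\|_Y\le\|\Phi_u(y)\|_Y\le C_R\big(1+\|y\|_Y^\ell\big).$$

Since $\ell<1$, the norm $\|y\|_Y$ is bounded in terms of $R$, independently of $u$ and $\sigma$.

Schaefer's theorem [10, Theorem 11.3] states that a continuous compact self-map $\Phi$ of a Banach space has a fixed point if the solutions of $y=\sigma\Phi(y)$, $0\le\sigma\le1$, form a bounded set. Thus every $u\in\mathcal M_r$ has a global solution $y(u)$. The case $\sigma=1$ shows that $y(u)$ is bounded in $Y$ when $u$ ranges over a bounded set.

*Step 3: Minimization.* Under either hypothesis $\mathbb U^G_{\rm ad}\ne\emptyset$. Take a minimizing sequence $(u_k)$ and put $y_k:=y(u_k)$. After passing to a subsequence, $u_k\to u$ in $\mathbb U_{\rm ad}$. In particular, $(u_k)$ is $w^*$-convergent and bounded. The sequence $(y_k)$ is bounded in $Y$, by coercivity under (C) and by Step 2 under (S).

By Lemmas 2.1 and 3.2, $Ku_k\to Ku$, and a subsequence of $(KN(y_k))$ converges in $Y$. Along this subsequence,

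$$y_k=KN(y_k)+Ku_k+K\mu^0$$

converges to some $y\in Y$. Continuity of $N$ gives $y=\Phi_u(y)$, so $u\in\mathbb U^G_{\rm ad}$ and $y=y(u)$. Finally, (4.1) implies

$$\mathbb J(y,u)\le\liminf_k\mathbb J(y_k,u_k),$$

and $u$ is optimal. $\square$

**Remark 4.2.** In [5], $y(u)$ denotes the maximal solution of (1.1). By Step 1, a global solution extends every local one, so $\mathbb U^G_{\rm ad}$ and problem (1.2) have the same meaning here as there. Theorem 4.1 therefore contains [5, Theorem 3.1] for $r=1$ and [5, Theorem 3.2] for $r>1$, in both topologies and under both sets of hypotheses. We do not reprove the local existence and Lipschitz dependence results of [4], which the argument does not need.

**Remark 4.3.** The upper bound for $\lambda_1$ in (2.2) is at most $2$ exactly when $r(3-n)\le2$. Hence, if $n\ge3$ or $r\le2$, hypothesis (S) is just the sign condition (1.3). In particular, for $r=1$ gradient dependence is allowed with arbitrary bounded measures as controls, whereas [5, Remark 3.3] requires more regular controls for this. When $n=2$, $r>2$ and $\lambda_1\ge2$, hypothesis (S) retains the assumption of [5] that $f$ is independent of the gradient.
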